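# A SQUARE-ROOT LAW FOR EXACT WINNER-TAKE-ALL COMPETITION UNDER LINEAR GLOBAL INHIBITION

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian classification, winner-take-all, lateral inhibition, decision time, polynomial method, neural computation.

**Abstract:** A neural Bayesian classifier ends with a competition among $m$ threshold-linear neurons, one for each class. We study how many synchronous steps are needed when the competition must be exact: on every input, all neurons with the largest input stay active and all others fall silent. Let $\delta\le1/3$ be the relative margin of the input. Without interneurons, no fixed weights improve by more than one step on the classical MAXNET, which takes $\Theta(m\log(1/\delta))$ steps. The main result concerns networks in which all class neurons receive the same nonnegative inhibition, computed linearly, with time-dependent coefficients, from the past total activity. Their optimal time is $\Theta(\min\{m,\sqrt{m\log(1/\delta)}\})$. Two linear interneurons with fixed weights, initialized from the total input, achieve $O(\sqrt m\log(m/\delta))$. If the common inhibition may depend nonlinearly on the past total activity, $\Omega(\log m)$ steps are necessary, and four threshold-linear interneurons, similarly initialized, achieve $O(\log(m/\delta))$.

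## 1 PRELIMINARIES

A neural Bayesian classifier first scores the classes and then selects the best ones. The scores are computed in parallel. Selection is usually left to mutual inhibition, so the speed of the classifier depends on how fast inhibition can find a maximum.

Let $Q$ be a set of $m\ge3$ classes, such as the states of a hidden Markov model, with known or estimated prior $\xi$, densities $f_p$ and loss $L$. Given an observation $X$ with $\sum_p\xi(p)f_p(X)>0$ and a constant $\bar L>\max L$, the Bayesian decisions are the maximizers of the gains

$$x_q=\sum_{p\in Q}\xi(p)f_p(X)\big(\bar L-L(p,q)\big),\qquad q\in Q.$$

State, Cocianu, Vlamos and Stefanescu (2007) select the decision by a competition with one neuron per class. Up to a change of sign, their competition is the MAXNET of Lippmann (1987),

$$(1)\qquad y_q(t+1)=\Big(y_q(t)-\varepsilon\sum_{p\ne q}y_p(t)\Big)_+ ,$$

where $u_+=\max\{u,0\}$. They argue that it ends in finite time and preserves ties, but give no bound on the time. For $0<\varepsilon<1/(m-1)$, the process (1) retains the largest initial values. We therefore start it from the gains, whereas their initialization corresponds to the risks.

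The convergence time of (1) was studied by Floréen (1991) and grows at least linearly in $m$, like that of a serial scan. Faster variants let the weights vary in time (Koutroumbas and Kalouptsidis, 2005) or subtract the mean of the active neurons, which requires counting them and dividing (Yang et al., 1995; compare Michelot, 1986). Lynch, Musco and Parter (2017) proved trade-offs between time and the number of inhibitors for stochastic spiking networks with binary inputs. Kriener, Chaudhuri and Fiete (2020) argued, for noisy networks in continuous time, that efficient parallel decisions call for nonlinear inhibition. We ask how fast linear inhibition can be when its dynamics are arbitrary.

An *input* is a nonzero vector $x\in[0,\infty)^m$, and $y(0)=x$. Put $M=\max_qx_q$. The neurons with $x_q=M$ are the *winners*, and the others are the *losers*. The input has *margin* $\delta$ if $x_q\le(1-\delta)M$ for every loser. Throughout, $0<\delta\le1/3$. A neuron is *active* when $y_q(t)>0$.

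A competition is *exact* if, on every input, the winners are always active and, from some moment on, no loser is active. Its *decision time* $T(\delta)$ is the least $T$ such that, on all inputs of margin $\delta$, no loser is active at any moment $t\ge T$.

Let $Y_t=\sum_qy_q(t)$. A *circuit* is a sequence of functions $\Psi_t$, which defines the competition

$$(2)\qquad y_q(t+1)=\big(y_q(t)-v_t\big)_+,\qquad v_t=\Psi_t(Y_0,\dots,Y_t).$$

We require the signal to be inhibitory, that is, $v_t\ge0$ on every input. A common positive self-excitation factor can be removed by rescaling, so it is covered by (2).

A circuit is *linear* if every $\Psi_t$ is affine. This allows any number of linear interneurons that read the total activity, with arbitrary delays and time-dependent weights. A linear circuit is *stationary* if $v_t=\sum_{j=0}^tg_jY_{t-j}$ for a fixed sequence $(g_j)$. This describes linear interneurons that have fixed weights and no bias and start at rest. After rescaling, (1) is the stationary circuit $v_t=\gamma Y_t$ with $\gamma=\varepsilon/(1+\varepsilon)$.

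The optimal decision times of exact competitions are the following.

| Type of competition | Optimal time | Theorem |
|---|---|---|
| Arbitrary fixed weights without interneurons, or a stationary circuit | $\Theta(m\log(1/\delta))$ | 1 |
| Linear circuit | $\Theta(\min\{m,\sqrt{m\log(1/\delta)}\})$ | 2 |
| Arbitrary circuit, for $\delta\ge m^{-O(1)}$ | $\Theta(\log m)$ | 3 and 5 |

The middle entry equals the query complexity of quantum search with error probability $\delta$. Its lower bound uses the polynomial method (Nisan and Szegedy, 1994; Beals et al., 2001), through the only external result that we need.

**Fact** (Buhrman, Cleve, de Wolf and Zalka, 1999; see also de Wolf, 2008). There is an absolute constant $c>0$ with the following property. If $0<\delta\le1/3$ and a real polynomial differs from the OR function by at most $\delta$ at every point of $\{0,1\}^n$, then its degree is at least $c\min\{n,\sqrt{n\log(1/\delta)}\}$.

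The upper bound gives the inhibition momentum, as in the heavy-ball method of Polyak (1964). The difficulty is that momentum tends to overshoot, and one overshoot silences the winners permanently. Lemmas 2 and 3 show how to prevent this on every input.

We end this section with some elementary properties of (2). Let $N_t$ be the number of active neurons and let $\theta_t=\theta_t(x)=v_0+\dots+v_{t-1}$. Then $y_q(t)=(x_q-\theta_t)_+$. Each neuron loses $\min\{y_q(t),v_t\}$ in one step, so

$$(3)\qquad Y_t-Y_{t+1}=s_tv_t,\qquad N_{t+1}\le s_t\le N_t,$$

where we put $s_t=N_t$ if $v_t=0$. In particular, **the sequence $(s_t)$ is nonincreasing**. The winners are active if and only if $Y_t>0$. On an input of margin $\delta$,

$$(4)\qquad Y_t>\delta M\quad\text{as long as some loser is active.}$$

In an exact linear circuit the constant terms vanish. Indeed, $0\le v_t<M$ and $0\le Y_j\le mM$, and we may let $M\to0$. Hence $\theta_t$ is positively homogeneous in $x$.

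**Lemma 1.** Fix a circuit, an input $x$ and a moment $t$. Let $x'$ be obtained by replacing the coordinates of $x$ that exceed $\theta_t(x)$ by their mean. Then $\theta_{t+1}(x')=\theta_{t+1}(x)$.

**Proof:** For every $\theta\le\theta_t(x)$ we have $\sum_q(x'_q-\theta)_+=\sum_q(x_q-\theta)_+$. By induction, the two inputs produce the same $Y_j$ and $v_j$ for $j\le t$. ∎

## 2 QUANTITATIVE ANALYSIS OF THE COMPETITION

We first show that neither a different weight matrix nor stationary linear feedback improves on (1). Put

$$\lambda=\frac{\ln\big((2-\delta)/\delta\big)}{\ln\big(m/(m-2)\big)}.$$

**Theorem 1.** An exact competition satisfies $T(\delta)\ge\lambda$ if it is given either

(a) by a stationary circuit, or

(b) by $y(t+1)=(Wy(t)+b)_+$, with arbitrary $W\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$.

The circuit $v_t=\gamma Y_t$, with $\gamma<1/m$ close enough to $1/m$, is exact and satisfies $T(\delta)\le\lambda+1$.

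**Proof:** (a) Consider the input with $s$ coordinates equal to 1 and the rest equal to 0. Define the formal series $C_s=\sum_t(1-\theta_t)z^t$ and $G=\sum_jg_jz^j$. Since $Y_t=s(1-\theta_t)$, we have $1/C_s=1-z+szG$. With $\mu=2/m$, this gives

$$1/C_2=(1-\mu)(1-z)+\mu/C_m.$$

Write $(1-z)C_m=1-H$, where $H=\sum_{j\ge1}h_jz^j$. The $h_j$ are the successive inhibitions on the all-ones input, so $h_j\ge0$ and $\sum_jh_j\le1$. Multiplying the last display by $C_2C_m$ yields $C_2=C_m+(1-\mu)HC_2$. The coefficients $c_t$ of $C_2$ therefore satisfy

$$c_t=1-\sum_{j=1}^th_j+(1-\mu)\sum_{j=1}^th_jc_{t-j}.$$

By induction, $c_t\ge(1-\mu)^t$.

Now take $x=(1,1-\delta,0,\dots,0)$, and let $t$ be the first moment at which the second neuron is silent. Lemma 1 and homogeneity give $(1-\delta/2)(1-c_t)=\theta_t(x)\ge1-\delta$. Hence $c_t\le\delta/(2-\delta)$, which implies $t\ge\lambda$.

(b) Let $A(y)=(Wy+b)_+$. The vector $A(x)$ is itself an input, and its orbit is a tail of the orbit of $x$. Hence $A(x)$ and $x$ have the same winners.

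Apply this to all positive multiples of $e_i+e_j$ and $e_i+e_j+e_k$, for distinct $i,j,k$. We obtain

$$b_i=b_j,\qquad W_{ii}+W_{ij}=W_{jj}+W_{ji},\qquad W_{ik}=W_{jk}.$$

Consequently, $A(y)_q=(ay_q-\sum_p\gamma_py_p+\beta)_+$ for some constants $a,\gamma_p,\beta$.

The input $e_i$ gives $a>0$, and its small multiples give $\beta\ge0$. Large multiples of the all-ones input give $\sum_p\gamma_p\le a$. The orbit of $e_i$ eventually consists of positive multiples of $e_i$, which forces $\gamma_i\ge0$.

Let $\gamma_i\le\gamma_j$ be the two smallest coefficients and take $x=e_i+(1-\delta)e_j$. Consider first the map $A_0$ obtained by dropping $\beta$, and divide its $t$-th iterate by $a^t$. While neuron $j$ is active, the average $u_t$ of the two activities decreases in one step by at most $(\gamma_i+\gamma_j)u_t/a\le2u_t/m$. Thus $u_t>\delta/2$ for $t<\lambda$, so neuron $j$ is active at these moments. Since $R^{-1}A^t(Rx)\to A_0^t(x)$ as $R\to\infty$, the same holds for $A$ on a large multiple of $x$.

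Finally, let $v_t=\gamma Y_t$ with $0<\gamma<1/m$. The inhibition is smaller than the largest activity, so the winners survive. Normalize $M=1$ and consider a loser with input $1-g$, where $g\ge\delta$. While it is active, $u_t=1-g/2-\theta_t$ exceeds $g/2$ and $u_{t+1}\le(1-2\gamma)u_t$. It can therefore be active at moment $t$ only if $(1-2\gamma)^t>\delta/(2-\delta)$. This proves exactness. For $\gamma$ close to $1/m$, the inequality fails at $t=\lfloor\lambda\rfloor+1$. ∎

The faster circuit behaves like a forced oscillator whose stiffness is proportional to $s_t$. The stiffness is unknown, but by (3) it can only decrease. Accordingly, let $n\ge0$ and $1=k_0\ge k_1\ge\dots\ge k_n\ge0$, and define

$$(5)\qquad w_0=0,\quad w_1=\tfrac12,\quad w_{t+1}=(2-k_t)w_t-w_{t-1}+1\quad(1\le t\le n).$$

**Lemma 2.** All $w_t$ are nonnegative. If $0<k\le k_n$, then

$$|w_{n+1}-w_n|\le k^{-1/2},\qquad w_n,\,w_{n+1}\le2/k.$$

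**Proof:** Consider the symmetric function $E_k(u,w)=(u+w-\frac12)^2-(4-k)uw$. We prove by induction that $w_t,w_{t+1}\ge0$ and that $E_k(w_t,w_{t+1})\le0$ for all $k\le k_t$. This is clear for $t=0$.

As a polynomial in $u$, $E_k(u,w)$ equals $u^2-((2-k)w+1)u$ plus a constant. Hence (5) gives

$$E_{k_t}(w_{t+1},w_t)=E_{k_t}(w_{t-1},w_t)\le0.$$

If $w_t>0$, this forces $w_{t+1}\ge0$. If $w_t=0$, it forces $w_{t+1}=\frac12$. For nonnegative arguments $E_k$ is nondecreasing in $k$, which completes the induction.

The bounds follow from symmetry and the identities

$$E_k(u,w)=\Big(1-\frac k4\Big)\Big((u-w)^2-\frac1k\Big)+\frac k4\Big(u+w-\frac2k\Big)^2=\Big(w-u-\frac12\Big)^2+u(kw-2).\qquad∎$$

Summing (5), we get

$$(6)\qquad D:=\sum_{t=1}^nk_tw_t=n+\tfrac12-(w_{n+1}-w_n).$$

If $k_1=\dots=k_n=k=2-2\cos\omega$, then $w_t=(1-\cos t\omega)/k$ and

$$w_{n+1}-w_n=d_n(\omega):=\frac{\sin\big((n+\frac12)\omega\big)}{2\sin(\omega/2)},$$

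with the limiting values at $\omega=0$.

From now on let $n\ge6$. Let $\omega^*$ minimize $d_n$ on $[0,\pi]$, and put

$$\kappa_n=2-2\cos\omega^*,\qquad D_n^*=n+\tfrac12-d_n(\omega^*),\qquad \beta_n=\frac{3\pi}{2n+1}.$$

The function $d_n$ is nonnegative on $[0,2\pi/(2n+1)]$. On $(\beta_n,\pi]$ it exceeds $d_n(\beta_n)=-1/(2\sin(\beta_n/2))$. Therefore $2\pi/(2n+1)<\omega^*\le\beta_n$. Using $\sqrt{\kappa_n}=2\sin(\omega^*/2)$, $|d_n(\omega^*)|\le\kappa_n^{-1/2}$, and $\sin u\ge3u/\pi$ on $[0,\pi/6]$, we obtain

$$(7)\qquad \kappa_n\le\frac{25}{n^2},\qquad \kappa_n^{-1/2}\le\frac13\Big(n+\frac12\Big),\qquad 0<D_n^*\le\frac43\Big(n+\frac12\Big).$$

The next lemma is the central step. It says that, among all nonincreasing stiffness sequences, the constant sequence $\kappa_n$ maximizes $D$. The proof is a discrete comparison argument of Sturm type.

**Lemma 3.** If $n\ge6$ and $1\ge k_1\ge\dots\ge k_n\ge0$, then $D\le D_n^*$.

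**Proof:** Write $k_t=2-2\cos\omega_t$ with $\omega_t\in[0,\pi/3]$, and let $\alpha_t=\pi/(2n+1-2t)$. For $1\le t\le n$, the sequence $\omega_t$ is nonincreasing and $\alpha_t$ is increasing. Choose

$$\omega=\max_{1\le t\le n}\min\{\omega_t,\alpha_t\},\qquad k=2-2\cos\omega.$$

If $\omega<\alpha_t$, then $\omega_t\le\omega$. If $\omega>\alpha_t$, the maximum is attained at some index $i>t$, so $\omega_t\ge\omega_i\ge\omega$.

Define

$$\varphi_t=\frac{\cos\big((n+\frac12-t)\omega\big)}{\cos(\omega/2)},\qquad B_t=\varphi_tw_{t+1}-\varphi_{t+1}w_t.$$

The angle $(n+\frac12-t)\omega$ is less than $\pi/2$ exactly when $\omega<\alpha_t$. Hence, for $1\le t\le n$,

$$(8)\qquad (k-k_t)\varphi_t\ge0\quad\text{whenever}\quad(n+\tfrac12-t)\omega\le3\pi/2.$$

We have $B_0=\varphi_0/2$ and $B_n=w_{n+1}-w_n$. From (5) and $\varphi_{t+1}+\varphi_{t-1}=(2-k)\varphi_t$,

$$(9)\qquad B_t-B_{t-1}=\varphi_t+(k-k_t)\varphi_tw_t.$$

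By (6), it suffices to prove $B_n\ge d_n(\omega^*)$.

Suppose first that $(n-\frac12)\omega\le3\pi/2$. Then (8) applies to every $t$. Since $w_t\ge0$, we get $B_n\ge\varphi_0/2+\sum_{t=1}^n\varphi_t$. Applying (9) to the constant sequence $k$ shows that the right-hand side equals $d_n(\omega)$, which is at least $d_n(\omega^*)$.

Otherwise, let $j$ be the least index with $(n+\frac12-j)\omega\le3\pi/2$, so that $2\le j\le n$. Since $\omega\le\pi/3$, we have $\varphi_{j-1}\ge0\ge\varphi_j$, and thus $B_{j-1}\ge0$. By (8) and (9),

$$B_n\ge\sum_{t=j}^n\varphi_t=\frac{\sin((n-j+1)\omega)}{\sin\omega}\ge-\frac1{\sin\omega}.$$

In this case $\omega>u:=3\pi/(2n-1)$. For $n\ge6$ we have $u^2/6\le2/(2n+1)$, so

$$\sin\omega\ge\sin u\ge u(1-u^2/6)\ge\beta_n.$$

It follows that $B_n\ge-1/\beta_n\ge d_n(\beta_n)\ge d_n(\omega^*)$. ∎

**Lemma 4.** For every integer $1\le s\le m$ there is a linear rule $P(s,\delta)$ that runs for at most $7\sqrt{m/s}$ steps and uses only nonnegative inhibitions. If the total activity is $Y>0$ before it and $Y'$ after it, then

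(i) $Y'\ge\delta Y$ always;

(ii) $Y'\le\frac23Y$ if at least $s$ neurons are active at the end;

(iii) $Y'=\delta Y$ if exactly $s$ neurons are active throughout.

**Proof:** Put

$$n=\big\lceil6\sqrt{m/s}\,\big\rceil,\qquad \eta=\kappa_n/s,\qquad F=(1-\delta)\eta Y/D_n^*.$$

Then $6\le n\le7\sqrt{m/s}$, and $\eta m\le1$ by (7). Number the steps of the rule $1,\dots,n$, and let $\Delta_t$ be the decrease in total activity caused by step $t$. With the auxiliary value $v_0=0$, set

$$(10)\qquad v_1=F/2,\qquad v_{t+1}=2v_t-v_{t-1}+F-\eta\Delta_t.$$

Each $v_t$ is a linear function of totals already observed, with coefficients independent of the input.

If $v_1,\dots,v_t\ge0$, then (3) gives $\Delta_j=s_jv_j$ for $j\le t$, and the numbers $k_j=\eta s_j\in[0,1]$ are nonincreasing. Hence $v_{t+1}=Fw_{t+1}$, which is nonnegative by Lemma 2. By induction this holds throughout, and

$$Y-Y'=\sum_{t=1}^ns_tv_t=\frac{FD}{\eta}=(1-\delta)\,Y\,\frac{D}{D_n^*}.$$

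Lemma 3 now gives (i). In case (iii), every $k_t$ equals $\kappa_n$, so $D=D_n^*$. In case (ii), $k_n\ge\kappa_n$, and Lemma 2 with (6) and (7) gives $D\ge\frac23(n+\frac12)\ge D_n^*/2$. Thus $Y'\le(1+\delta)Y/2\le\frac23Y$. ∎

**Theorem 2.** There are absolute constants $c_1,c_2>0$ such that, for all $m\ge3$ and $0<\delta\le1/3$, the least decision time $T^*$ of an exact linear circuit satisfies

$$c_1\min\Big\{m,\sqrt{m\log(1/\delta)}\Big\}\le T^*\le c_2\min\Big\{m,\sqrt{m\log(1/\delta)}\Big\}.$$

Moreover, for each $m$, a single exact linear circuit has $T(\delta)=O(\sqrt{m\log(1/\delta)})$ for all $\delta$ simultaneously.

**Proof:** *Lower bound.* Fix an exact linear circuit with $T=T(\delta)<\infty$. Let $p(s)$ be the value of $\theta_T$ on the input with $s$ ones and $m-s$ zeros. All $s$ winners survive, so $Y_t=s(1-\theta_t)$. By induction, $\theta_t$ is a polynomial in $s$ of degree at most $t$ with no constant term. Thus $\deg p\le T$, $p(0)=0$, and $p(s)<1$ for $1\le s\le m$.

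For $s\ge2$, take an input with $s-1$ coordinates equal to $u$, one equal to $u/(1-\delta)$, and the rest equal to zero. Choose $u$ so that the coordinates sum to $s$. Then $u\ge1-\delta$. The $s-1$ positive losers fall silent together at some moment $t\le T$. By Lemma 1, the input with $s$ ones also has $\theta_t\ge u$. Since inhibition is nonnegative,

$$1-\delta\le p(s)<1\qquad(2\le s\le m).$$

Therefore $p\big(2(z_1+\dots+z_{\lfloor m/2\rfloor})\big)$ approximates OR within $\delta$. The Fact gives the lower bound.

*Upper bound.* Put $\ell=\lceil\log_2(1/\delta)\rceil$ and $K=\min\{\ell,m\}$. We define a block $\mathcal B(\delta)$ in three stages. The last two follow the plan of the small-error search of Buhrman et al. (1999), which handles large counts together and small counts one at a time.

By Lemma 4(i), the winners survive the block on every input. Take an input of margin $\delta$, normalized so that $M=1$, and suppose that a loser also survives the block. By (4), the total activity $Y$ then exceeds $\delta$ throughout.

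1. For $j=\lfloor\log_2m\rfloor,\dots,1,0$, apply $P(2^j,\delta)$ twice. Suppose that $Y\le2^{j+1}$ before these two applications, as is true initially. If at least $2^j$ neurons are active afterwards, then $Y\le2^j$ by (ii). If fewer are active, the same bound holds because each activity is at most 1. The stage therefore ends with $Y\le1$. It takes at most $14\sum_{j\ge0}\sqrt{m/2^j}\le48\sqrt m$ steps.

2. If $\ell<m$, apply $P(\ell,\delta)$ a total of $2\ell$ times. If at least $\ell$ neurons remained active, (ii) would give $Y\le(4/9)^\ell<\delta$. So at most $K$ neurons are now active, which is also true when $\ell\ge m$. This stage takes at most $14\sqrt{mK}$ steps.

3. For $s=K,K-1,\dots,2$, apply $P(s,\delta)$ once. If at most $s$ neurons are active before this application, at most $s-1$ are active after it. Otherwise exactly $s$ would be active throughout, and (iii) would give $Y\le\delta$. This stage takes at most $7\sum_{s\le K}\sqrt{m/s}\le14\sqrt{mK}$ steps.

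At the end, at most one neuron is active. This contradicts the survival of both a winner and a loser. Hence the block silences all losers within $76\sqrt{mK}$ steps.

Now run $\mathcal B(\delta),\mathcal B(\delta^2),\mathcal B(\delta^4),\dots$ in succession. Every input has some positive margin, and a step of (2) that keeps the winners active does not decrease the margin. The resulting circuit is therefore exact, and it has the required decision time.

For the last assertion, start this sequence with $\mathcal B(1/4)$. The $i$-th block has $\ell=2^i$ and takes at most $76\sqrt{m2^i}$ steps. Summing up to the first $i$ with $2^i\ge\log_2(1/\delta)$ gives the claim. ∎

**Remark.** The bound $T(\delta)=\Omega(\sqrt m)$ remains true for exact competitions whose common nonnegative inhibition is an affine function of all past *individual* activities.

To see this, let $T=T(\delta)$. On Boolean inputs $z$ we have $y_q(t)=z_q(1-\theta_t)$. As before, $\theta_T(z)$ is a polynomial of degree at most $T$ that vanishes at 0 and is less than 1 on the other Boolean inputs.

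If $z$ has at least two ones, consider the box $\frac45z\le x\le\frac65z$. It contains an input of margin $1/3$ with a loser at $\frac45$. So there is a first moment $t\le T$ at which $\theta_t\ge\frac45$ somewhere on the box. No neuron in the support of $z$ is silenced earlier, so $\theta_t$ is affine on the box. It is also nonnegative, so its value at the centre $z$ is at least $\frac25$. After identifying the variables in pairs and setting any leftover variable to zero, $\theta_T+\frac3{10}$ approximates OR within $\frac3{10}$. The Fact applies.

**Theorem 3.** Every exact circuit, linear or not, satisfies $T(\delta)\ge\lfloor\log_{16}m\rfloor$.

**Proof:** The winners of the input $x'$ in Lemma 1 must survive. Hence $\theta_{t+1}(x)$ is less than the mean of the coordinates of $x$ that exceed $\theta_t(x)$.

Let $J=\lfloor\log_{16}m\rfloor$, and assume $J\ge1$. For $j=1,\dots,J$, take $4^{2J-j}$ coordinates equal to $j/(2J)$. Take one more coordinate equal to 1 and set the rest to zero. This uses at most $16^J/3+1\le m$ nonzero coordinates, and the margin is $1/2$.

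The mean of the coordinates that are at least $j/(2J)$ exceeds $j/(2J)$ by at most

$$\frac1{2J}\sum_{i\ge1}i4^{-i}+4^{-J}=\frac{2}{9J}+4^{-J}\le\frac1{2J}.$$

So $\theta_t<j/(2J)$ implies $\theta_{t+1}<(j+1)/(2J)$. Starting from $\theta_0=0$, we get $\theta_{J-1}<1/2$. A loser is therefore active at moment $J-1$. ∎

## 3 NEURAL IMPLEMENTATION

The rule (10) stores only $F$, the last two inhibitions and the previous total. The circuit of Theorem 2 thus needs a bounded number of linear interneurons, but their weights follow a schedule. We now give two networks with fixed weights, in which all neurons are updated synchronously. The interneurons start from fixed multiples of the total input $Y_0$, which the scoring layer can supply.

The first network has two linear interneurons $z_1,z_2$. Put $a=1+1/(4\sqrt m)$ and

$$u_t=\frac{z_1(t)}a+\frac{Y_t-z_2(t)}m.$$

The updates are

$$y_q(t+1)=\big(ay_q(t)-u_t\big)_+,\qquad z_1(t+1)=u_t,\qquad z_2(t+1)=z_2(t).$$

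The initial values are $z_1(0)=F/2$ and $z_2(0)=r$, where $r=2aY_0/(a+1)$ and $F=(a-1)r/m$. The interneurons do not start at rest, so Theorem 1(a) does not apply.

**Theorem 4.** This network is exact, satisfies $u_t\ge0$ on every input, and has $T(\delta)\le\lceil5\sqrt m\,\ln(3m/\delta)\rceil$.

**Proof:**

1. Substitution gives $u_0=0$ and $u_1=F/2$. As long as the inhibitions are nonnegative, $Y_{t+1}=aY_t-s_tu_t$ with $N_{t+1}\le s_t\le N_t$. Eliminating $Y_t$, we obtain

$$u_{t+1}=(2-k_t)u_t-u_{t-1}+F,\qquad k_t=\frac{s_t}m-\frac{(a-1)^2}a.$$

2. Assume that $u_0,\dots,u_{t-1}\ge0$ and that the winners are active at moment $t$. This holds for $t=1$. The numbers $k_1,\dots,k_{t-1}$ are nonincreasing and lie in $[k,1]$, where $k=15N_t/(16m)$. Lemma 2, applied to $u_j/F$, gives $u_t\ge0$ and

$$m|u_t-u_{t-1}|\le\frac r{\sqrt{15}},\qquad 0\le m\Big(1-\frac1a\Big)u_{t-1}\le\frac{2r}{15},\qquad N_tu_t\le\frac{8r}{15}.$$

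3. Since $Y_t-r=m(u_t-u_{t-1})+m(1-1/a)u_{t-1}$, we get $0.7r<Y_t<1.4r$. The activity of a winner is at least $Y_t/N_t>u_t$, so the winners are active at moment $t+1$. By induction, these bounds hold for all $t\ge1$.

4. If a loser is active at moment $t\ge1$, a winner exceeds it by at least $a^t\delta M$. Hence $a^t\delta M<Y_t<3mM$. The conclusion follows from $\ln a\ge1/(5\sqrt m)$. ∎

The second network has four threshold-linear interneurons. Its recurrent weights are absolute constants. Put

$$v_t=z_2(t)-z_3(t)+z_4(t),\qquad g_t=32Y_t-31z_1(t).$$

The class neurons obey $y_q(t+1)=(y_q(t)-v_t)_+$, and

$$z_1(t+1)=Y_t,\quad z_2(t+1)=(g_t)_+,\quad z_3(t+1)=\big(g_t-\tfrac32v_t\big)_+,\quad z_4(t+1)=\big(\tfrac12v_t\big)_+.$$

Initially $z_4(0)=Y_0/(32m)$ and the other interneurons are zero.

**Theorem 5.** This network defines an exact circuit with $T(\delta)\le75\ln(m/\delta)$.

**Proof:**

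1. By induction, $v_t>0$ and $v_{t+1}=\frac12v_t+\min\{(g_t)_+,\frac32v_t\}$. Thus $\frac12v_t\le v_{t+1}\le2v_t$. Let $\rho_t=s_tv_t/Y_t$ be the fraction of the total activity removed at step $t$. Then $g_{t+1}=Y_t(1-32\rho_t)$.

2. We claim that $\rho_t\le1/4$ for all $t$. Whenever $\rho_t\le1/4$, the monotonicity of $s_t$ gives
$$\rho_{t+1}\le\frac43\,\frac{v_{t+1}}{v_t}\,\rho_t\le\frac83\rho_t.$$
We have $\rho_0\le1/32$, and so $\rho_1\le1/12$. Suppose the claim holds up to $t\ge1$. If $\rho_{t-1}\ge1/32$, then $g_t\le0$, so $v_{t+1}=v_t/2$ and $\rho_{t+1}\le\rho_t$. Otherwise $\rho_{t+1}\le(8/3)^2/32<1/4$. This proves the claim. In particular, the winners always survive, $s_t\ge1$, and $v_t\le Y_0/4$.

3. If $\rho_t\le1/35$, then $g_{t+1}\ge3\rho_tY_t\ge3v_t\ge\frac32v_{t+1}$, and so $v_{t+2}=2v_{t+1}$. Let $h$ be the number of moments $t<n$ with $\rho_t>1/35$. Then
$$\frac{Y_0}4\ge v_{n+1}\ge2^{\,n-2h}v_1\ge2^{\,n-2h}\,\frac{Y_0}{64m},$$
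which gives $n\le2h+\log_2(16m)$.

4. If a loser is active at moment $n$, then (4) gives $\delta M<Y_n\le(34/35)^hmM$. Hence $h<35\ln(m/\delta)$. Since $m/\delta\ge9$,
$$T(\delta)\le70\ln(m/\delta)+\log_2(16m)+1\le75\ln(m/\delta).\qquad∎$$

When either network is started from the gains of Section 1, the surviving neurons are exactly the Bayesian decisions, ties included. Replacing MAXNET by one of these networks therefore leaves the risk and the consistency of a learned classifier unchanged.

## 4 CONCLUSIONS

Consider an exact competition driven by a common nonnegative inhibition computed from the total activity. At a fixed margin, its optimal time has order $m$ under stationary linear feedback, $\sqrt m$ under general linear feedback, and $\log m$ under nonlinear feedback. In the two linear cases the dependence on the margin is also determined up to constants.

The results assume noiseless synchronous updates, and the lower bounds use exactness on all inputs, including ties. The optimal linear circuit has scheduled weights, and the bound for the fixed-weight network of Theorem 4 is larger by logarithmic factors. The nonlinear bounds match only for $\delta\ge m^{-O(1)}$. We leave open whether linear interneurons that send a different inhibition to each class can beat $\sqrt m$.

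## REFERENCES

Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R., 2001. Quantum Lower Bounds by Polynomials. In *Journal of the ACM*, Vol. 48.

Buhrman, H., Cleve, R., de Wolf, R., Zalka, C., 1999. Bounds for Small-Error and Zero-Error Quantum Algorithms. In *Proceedings of FOCS 1999*.

de Wolf, R., 2008. A Note on Quantum Algorithms and the Minimal Degree of ε-Error Polynomials for Symmetric Functions. In *Quantum Information and Computation*, Vol. 8.

Floréen, P., 1991. The Convergence of Hamming Memory Networks. In *IEEE Transactions on Neural Networks*, Vol. 2.

Koutroumbas, K., Kalouptsidis, N., 2005. Generalized Hamming Networks and Applications. In *Neural Networks*, Vol. 18.

Kriener, B., Chaudhuri, R., Fiete, I., 2020. Robust Parallel Decision-Making in Neural Circuits with Nonlinear Inhibition. In *Proceedings of the National Academy of Sciences*, Vol. 117.

Lippmann, R., 1987. An Introduction to Computing with Neural Nets. In *IEEE ASSP Magazine*, Vol. 4.

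Lynch, N., Musco, C., Parter, M., 2017. Computational Tradeoffs in Biological Neural Networks: Self-Stabilizing Winner-Take-All Networks. In *Proceedings of ITCS 2017*. arXiv:1610.02084.

Michelot, C., 1986. A Finite Algorithm for Finding the Projection of a Point onto the Canonical Simplex of $\mathbb R^n$. In *Journal of Optimization Theory and Applications*, Vol. 50.

Nisan, N., Szegedy, M., 1994. On the Degree of Boolean Functions as Real Polynomials. In *Computational Complexity*, Vol. 4.

Polyak, B., 1964. Some Methods of Speeding Up the Convergence of Iteration Methods. In *USSR Computational Mathematics and Mathematical Physics*, Vol. 4.

State, L., Cocianu, C., Vlamos, P., Stefanescu, V., 2007. A Connectionist Approach in Bayesian Classification. In *Proceedings of ICEIS 2007, AIDSS*, pages 185–190.

Yang, J.-F., Chen, C.-M., Wang, W.-C., Lee, J.-Y., 1995. A General Mean-Based Iterative Winner-Take-All Neural Network. In *IEEE Transactions on Neural Networks*, Vol. 6.
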